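# On Orderings of Random Walk Distributions and Monotonicity in the Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Raising the jump rates of a symmetric random walk on a finite group can move its distribution away from uniform. Lyons and White showed that this never happens in the $L^2$ or $L^\infty$ distance, and it has remained open which other distances share this property. We settle the problem for $L^p$ distances and for $f$-divergences by studying the orderings they induce near two-valued probability vectors. First, $\chi^2$ is the only $f$-divergence, up to scaling and constants, that is monotone in the rates on every finite group. Next, on the single group $S_4$, monotonicity fails for every $L^p$ distance with $p\notin\{2,\infty\}$, including all the even exponents $p\ge4$ for which Defant and Ono proved it on dihedral groups. Lastly, a group on which even one such $L^p$ distance is monotone is solvable, and has an abelian subgroup of index bounded in terms of $p$.

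## 1 Introduction

A continuous-time random walk on a finite group multiplies its position by each generator at a prescribed rate, and its distribution approaches the uniform one. Doubling all the rates simply runs the walk for twice as long. One would expect that raising only some of the rates also helps.

However, this is false in general, and whether it is true depends on how closeness to uniform is measured. More formally, we have a score function which assigns a number to each probability vector and is smallest at the uniform vector. We call it *rate-monotone* if raising the rates never raises the score of the walk at a fixed time. The problem is to determine which scores are rate-monotone, and on which groups.

We take the notion of order-isomorphism from the work of Maaz et al. (2023) on confidence scores for classifiers. They observe that comparisons of scores depend only on the induced ordering, that the usual scores all order binary probability vectors alike, and that in higher dimensions this agreement breaks down. We measure a similar breakdown next to a two-valued vector, and turn the disagreement with $L^2$ into a counterexample to monotonicity.

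### 1.1 Related Literature

The problem originates with Lyons and White (2023). They proved monotonicity for abelian groups and for Coxeter groups with their Coxeter generators. For arbitrary finite groups, they proved it for the $L^2$ and $L^\infty$ distances. They also found counterexamples by computer for ranges of other exponents, on dihedral, symmetric and other small groups. These include $L^1$ on $S_4$. In addition, they disproved a conjecture of Benjamini, Lyons and Schramm on entropy.

Their computations on dihedral groups produced nothing at $p=4$ or $p=6$. Recently, Defant and Ono (2026) explained this. They proved that every even exponent is rate-monotone on dihedral, dicyclic and related groups, and that every other finite exponent fails on some dihedral group depending on $p$. This is the closest earlier result. To our knowledge, no argument ruled out all even exponents $p\geq4$ on general groups, no single group was known to fail for all $p\notin\{2,\infty\}$, and general divergences had not been classified.

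Other failures of monotonicity on Cayley graphs are due to Regev and Shinkar (2016), for ratios of transition probabilities, and Hermon and Kozma (2020), for mixing times.

**Our Contribution.** Theorem 1 determines all the $f$-divergences that are rate-monotone on every finite group. Theorem 2 gives a condition on a group, satisfied by $S_4$, under which $2$ and $\infty$ are the only rate-monotone exponents. Theorem 3 shows that any other exponent can be rate-monotone only on groups that are close to abelian, as those of Defant and Ono are. All three follow from one construction, and no computer calculation is used.

## 2 Theory

### 2.1 Background

Let $G$ be a finite group with identity $e$, and write $\mathbb E$ for the uniform average over $G$. *Rates* are functions $r:G\to[0,\infty)$ with $r(g)=r(g^{-1})$. The walk starts at $e$ and jumps from $a$ to $ag$ at rate $r(g)$. Time can be absorbed into the rates, so we always look at time $1$. We write $P_r$ for the distribution of the walk and $f_r=|G|P_r$ for its *density*.

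Let $\mathcal A$ be the algebra of real $G\times G$ matrices of the form $M(a,b)=m(a^{-1}b)/|G|$, and write $k[M]=m$. Then

$$\operatorname{tr}M=k[M](e),\qquad \mathbb E\big(k[M]\,k[M']\big)=\operatorname{tr}(MM'^{\top}),\qquad |k[M]|\le |G|\,\|M\|,$$

where $\|\cdot\|$ is the operator norm. For a subgroup $K$, let $\Pi_K\in\mathcal A$ be the orthogonal projection with $k[\Pi_K]=[G:K]\mathbf 1_K$.

The Laplacian $\mathcal L_r\in\mathcal A$ has off-diagonal entries $-r(a^{-1}b)$ and zero row sums. It is positive semidefinite, and $f_r=k[e^{-\mathcal L_r}]$.

Conversely, let $\mathcal L\in\mathcal A$ be symmetric with $\mathcal L\Pi_G=0$. If $\kappa>\max_{g\ne e}k[\mathcal L](g)$, then $\mathcal L+\kappa(I-\Pi_G)$ is the Laplacian of strictly positive rates $r$. For any further rates $q$,

$$f_{r+q}-1=e^{-\kappa}\,k\big[e^{-\mathcal L-\mathcal L_q}-\Pi_G\big].\tag{1}$$

For a real orthogonal representation $(\rho,V)$, put $\rho(M)=\mathbb E_g\,k[M](g)\rho(g)$. This is an algebra homomorphism. It sends $\Pi_K$ to the projection onto the space $V^K$ of $K$-fixed vectors, and $\mathcal L_r$ to $\sum_g r(g)(I-\rho(g))$.

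### 2.2 Orderings

**Definition 1 (Rate-monotonicity).** A score $s$ is *rate-monotone on $G$* if $s(P_{r+q})\le s(P_r)$ for all rates $r,q$ such that the support of $r$ generates $G$.

Following Maaz et al. (2023), two scores are *order-isomorphic* if they rank every pair of probability vectors in the same way. Definition 1 involves only such rankings, so we may replace a score by any order-isomorphic one. For continuous $\varphi:(0,\infty)\to\mathbb R$, let

$$s_\varphi(P)=\mathbb E\,\varphi(|G|P).$$

For convex $\varphi$, these are the $f$-divergences from the uniform vector. The following scores are order-isomorphic to $s_\varphi$ for the stated $\varphi$:

- $L^p$ distance to uniform, $1\le p<\infty$: $\varphi(x)=|x-1|^p$.
- Negative Shannon entropy: $\varphi(x)=x\log x$.
- Negative Rényi entropy of order $\alpha\in(0,\infty)\setminus\{1\}$: $\varphi(x)=x^\alpha/(\alpha-1)$. The case $\alpha=1/2$ also covers the Hellinger distance.
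- Jensen–Shannon distance to uniform: $\varphi(x)=x\log x-(1+x)\log\frac{1+x}2$.

Densities have mean $1$, so adding an affine function to $\varphi$ only shifts $s_\varphi$ by a constant. We recall the known positive result.

**Lemma 1 (Lyons and White).** *The $L^2$ and $L^\infty$ distances are rate-monotone on every finite group.*

*Proof.* The matrix $T=e^{-\mathcal L_r}-\Pi_G$ is positive semidefinite with constant diagonal. Hence $\max|f_r-1|=\operatorname{tr}T$ and $\mathbb E(f_r-1)^2=\operatorname{tr}T^2$. Adding $\mathcal L_q$ to $\mathcal L_r$ cannot decrease any of its ordered eigenvalues. ∎

### 2.3 Rotations

The two scores in Lemma 1 see only the eigenvalues of the Laplacian. We will raise the rates so that one eigenvector turns while its eigenvalue barely moves. First we locate a copy of the $3\times3$ matrices inside $\mathcal A$.

**Lemma 2.** *Let $(\rho,V)$ be a real irreducible orthogonal representation of dimension $d$. Let $C\in\mathcal A$ be symmetric, and let $U\subseteq V$ be spanned by three eigenvectors of $\rho(C)$ with distinct eigenvalues. Define a linear map $\iota:\operatorname{End}(U)\to\mathcal A$ by*

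$$k[\iota(ab^\top)](g)=d\,\langle a,\rho(g)b\rangle\qquad(a,b\in U).$$

*Then $\iota$ preserves products and transposes, $\operatorname{tr}\iota(N)=d\operatorname{tr}N$, and $|k[\iota(N)]|\le3d\|N\|$. The operator $\rho(\iota(N))$ acts on $U$ as $N$. If $\rho(M)$ preserves $U$, then $M\iota(N)=\iota(\rho(M)N)$.*

*Proof.* The claims on transposes, traces and size, and the last identity, follow directly from the definition. By the last identity, multiplicativity follows once we know that $\rho(\iota(N))$ acts on $U$ as $N$.

So let $b,b'$ be among the three eigenvectors, taken of unit length. If $b'=b$, then $\rho(\iota(ab^\top))b=d\,Qa$, where $Q=\mathbb E_g\,\rho(g)bb^\top\rho(g)^\top$. The matrix $Q$ is symmetric, commutes with $\rho$, and has trace $1$. By irreducibility $Q=I/d$, so the result is $a$.

If $b'\neq b$, let $\mu\ne\mu'$ be their eigenvalues. Transposing the last identity gives $\iota(ab^\top)C=\mu\,\iota(ab^\top)$. Applying $\rho$ and evaluating at $b'$ gives $(\mu-\mu')\rho(\iota(ab^\top))b'=0$. ∎

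**Definition 2 (Frame).** In the setting of Lemma 2, a *frame* with parameter $\delta\in[0,1)$ consists of an orthonormal basis $v,w,z$ of $U$, rates $q$, and an orthogonal projection $M\in\mathcal A$, such that

$$M\Pi_G=\mathcal L_qM=0,\qquad \rho(M)v=v,\quad \rho(M)w=\rho(M)z=0,\qquad \rho(\mathcal L_q)w=\delta w,\quad \rho(\mathcal L_q)z=z.$$

Write $F_p(T)=\mathbb E|k[T]|^p$. The expansion in the next lemma is standard second-order perturbation theory (Kato, 1966). What matters is the choice of parameters, which makes $|u_c|^2$ change more than $\lambda_c$ does.

**Lemma 3 (Rotation Lemma).** *Fix a frame, numbers $\Lambda\ge4$ and $0<\beta\le1$, and a sign $\pm$. Put $\varepsilon=e^{-\Lambda/8}$. For $c\in\{0,1\}$ there are $T_c\in\mathcal A$, $u_c\in\operatorname{span}(w,z)$ and $\lambda_c\in\mathbb R$ with the following properties. All implied constants are absolute.*

*(a) We have $T_c\Pi_G=0$, $|u_c|=O(\varepsilon)$, $|\lambda_c|=O(\Lambda\varepsilon^2)$, and*

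$$T_c=M+\iota(vu_c^\top+u_cv^\top)+\iota\big(u_cu_c^\top-(|u_c|^2+\lambda_c)vv^\top\big)+\iota\big(O(e^{-\Lambda/3})\big).$$

*(b) With $\xi=\Lambda^{-6}+\delta$,*

$$\langle u_1-u_0,w\rangle=\varepsilon\big(\pm\beta\Lambda^{-5}+O(\xi)\big),\qquad |u_1|^2-|u_0|^2=\varepsilon^2\big(\pm2\beta\Lambda^{-5}+O(\xi)\big),\qquad \lambda_1-\lambda_0=O(\varepsilon^2\xi).$$

*(c) If $1\le p<\infty$ and the $L^p$ distance is rate-monotone on $G$, then $F_p(T_1)\le F_p(T_0)$.*

*(d) Suppose that $M=\Pi_K-\Pi_G$ for a subgroup $K$, that $\kappa\ge4d\beta$, and that $\Lambda$ is large in terms of $\beta$. Then there are strictly positive rates $r$ such that*

$$f_{r+cq}=1+e^{-\kappa}(k[T_c]+\zeta_c),\qquad |\zeta_c|\le|G|e^{-\Lambda}.$$

*Proof.* Let $\eta=\pm\Lambda^{-3}$. In the basis $w,z$, set

$$D=\begin{pmatrix}\delta&0\\0&1\end{pmatrix},\qquad A_c=\begin{pmatrix}\Lambda&\beta\\\beta&\Lambda\end{pmatrix}+cD,\qquad b=-\varepsilon A_0(w+\eta z).$$

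Put $u_c=-A_c^{-1}b$ and $\lambda_c=-b^\top A_c^{-1}b$, so that $u_0=\varepsilon(w+\eta z)$. In the basis $v,w,z$, set

$$N_c=\begin{pmatrix}0&b^\top\\ b&A_c\end{pmatrix},\qquad T_c=M-\iota(vv^\top)+\iota(e^{-N_c}).$$

(a) Since $V$ is nontrivial, $\Pi_G$ annihilates the image of $\iota$, so $T_c\Pi_G=0$. The bounds on $u_c$ and $\lambda_c$ follow from $|b|=O(\Lambda\varepsilon)$ and $A_c\succeq(\Lambda-1)I$.

By interlacing, two eigenvalues of $N_c$ are at least $\Lambda-1$. The remaining one, $\lambda\le0$, has eigenvector $v+\tilde u$, where $\tilde u=-(A_c-\lambda)^{-1}b$ and $\lambda=b^\top\tilde u$. Thus $|\lambda|\le|b|^2$, which gives $\tilde u=u_c+O(|b|^3)$ and $\lambda=\lambda_c+O(|b|^4)$. Now expand

$$e^{-N_c}=\frac{e^{-\lambda}}{1+|\tilde u|^2}(v+\tilde u)(v+\tilde u)^\top+O(e^{-\Lambda}),$$

using $|b|^3=O(e^{-\Lambda/3})$.

(b) From $A_1u_1=A_0u_0=-b$ we get

$$u_1-u_0=-\varepsilon A_1^{-1}(\delta w+\eta z),\qquad \lambda_1-\lambda_0=u_1^\top Du_0.$$

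We have $\|A_1^{-1}\|\le1$, and the off-diagonal entry of $A_1^{-1}$ is $-\beta\Lambda^{-2}+O(\Lambda^{-3})$. The three estimates follow, since $\eta^2=\Lambda^{-6}$.

(c) Let $Z=I-\Pi_G-M-\iota(ww^\top+zz^\top)$. By Lemma 2, the four matrices $\Pi_G$, $M-\iota(vv^\top)$, $\iota(I_U)$ and $Z$ are mutually orthogonal projections with sum $I$. The matrix $\mathcal L_q$ commutes with all four, annihilates the first two, and satisfies $\mathcal L_q\iota(I_U)=\iota(N_1-N_0)$. For $\Gamma>0$ and $\mathcal L=\iota(N_0)+\Gamma Z$, it follows that

$$e^{-\mathcal L-c\mathcal L_q}-\Pi_G=T_c+e^{-\Gamma}Ze^{-c\mathcal L_q}.\tag{2}$$

Choose $\kappa$ large and apply (1). Rate-monotonicity says that $F_p$ of (2) is no larger at $c=1$ than at $c=0$, because the factor $e^{-\kappa}$ cancels. Let $\Gamma\to\infty$.

(d) Take $\Gamma=\Lambda$. Then

$$\mathcal L=\Lambda(I-\Pi_K)+\iota\big(\beta(wz^\top+zw^\top)+vb^\top+bv^\top\big).$$

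For $g\ne e$ we have $k[\mathcal L](g)\le2d(\beta+|b|)$, which is less than $\kappa$ once $|b|<\beta$. Apply (1) and (2). ∎

### 2.4 The Case of Binary Densities

Let $K$ be a proper subgroup of index $n$, and consider the two-valued densities $y+(1-y)n\mathbf 1_K$ with $0<y<1$. Every score listed in Section 2.2 decreases in $y$. So they all order this family alike, as in the binary case of Maaz et al. (2023). The next lemma shows that a single number $\tau$ measures how a score departs from $L^2$ when we rotate away from the family.

**Lemma 4.** *Take a frame with $M=\Pi_K-\Pi_G$, where $n=[G:K]$. Let $0<a\le1$ and $R>0$. Suppose that $\psi$ satisfies:*

- *$\psi$ is $C^3$ on $[-a,a]$, with $\psi(0)=\psi'(0)=0$ and $|\psi''|,|\psi'''|\le R$ there;*
- *$\psi$ is $C^2$ on $[n-a,n+a]$, with $|\psi'|,|\psi''|\le nR$ there.*

*Let $\tau=\psi''(0)-\psi'(n)/n$, and take the sign in Lemma 3 to be that of $\tau$. If $d\varepsilon/a$ is below an absolute constant, then*

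$$\mathbb E\psi(1+k[T_1])-\mathbb E\psi(1+k[T_0])=\frac{d\varepsilon^2}{\Lambda^5}\Big(2\beta|\tau|+R\cdot O\big(\Lambda^{-1}+\delta\Lambda^5+d^2\Lambda^5e^{-\Lambda/12}\big)\Big),$$

*with an absolute implied constant.*

*Proof.* Write $h=1+k[T_c]=n\mathbf 1_K+h_1+h_2+h_3$, following the terms of Lemma 3(a). Then

$$|h_1|=O(d\varepsilon),\qquad |h_2|=O(d\Lambda\varepsilon^2),\qquad |h_3|=O(de^{-\Lambda/3}).$$

The vector $v$ is fixed by $K$ and orthogonal to $u_c$, so $h_1$ vanishes on $K$. Taylor's theorem gives

$$\psi(h)=\begin{cases}\tfrac12\psi''(0)h_1^2+O(Rd^3e^{-\Lambda/3})&\text{off }K,\\ \psi(n)+\psi'(n)h_2+O(nRd^2e^{-\Lambda/3})&\text{on }K.\end{cases}$$

Taking traces in Lemma 2, we have $\mathbb Eh_1^2=2d|u_c|^2$ and $\mathbb E(n\mathbf 1_Kh_2)=-d(|u_c|^2+\lambda_c)$. Since $K$ has measure $1/n$,

$$\mathbb E\psi(h)=\frac{\psi(n)}n+d\Big(\tau|u_c|^2-\frac{\psi'(n)}n\lambda_c\Big)+O(Rd^3e^{-\Lambda/3}).$$

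Subtract the case $c=0$ from the case $c=1$, and use Lemma 3(b) and $|\tau|\le2R$. ∎

We now need a supply of frames with $\delta=0$.

**Definition 3 (Flag).** A *flag* of $G$ consists of subgroups $H\le K$ and an irreducible representation $V$ such that

$$0\ne V^K\subsetneq V^H\subsetneq V.$$

Its *index* is $[G:K]$.

A complex flag gives a real one. Indeed, a complex irreducible representation, viewed over $\mathbb R$, is irreducible or is the sum of two isomorphic irreducibles.

For $n\ge4$, the group $S_n$ has a flag of index $n$. Take the standard representation, with $K=S_{n-1}$ and $H=\langle(1\,2)\rangle$. The three dimensions are $1$, $n-2$ and $n-1$.

**Lemma 5.** *Let $G$ have a flag of index $n$, and let $s_\varphi$ be rate-monotone on $G$. Let $0<y<1$ and $x=y+n(1-y)$. If $\varphi$ is $C^3$ near $y$ and near $x$, then*

$$\varphi'(x)-\varphi'(y)=(x-y)\,\varphi''(y).\tag{3}$$

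*Proof.* Choose unit vectors $v\in V^K$, $w\in V^H\cap(V^K)^\perp$ and $z\in(V^H)^\perp$. Lemma 2 applies with $C=\Pi_H+\Pi_K$. Take $q=\mathbf 1_H/|H|$, so that $\mathcal L_q=I-\Pi_H$, and take $M=\Pi_K-\Pi_G$. This is a frame with $\delta=0$.

Put $\kappa=-\log(1-y)$, $\beta=\min(1,\kappa/(4d))$, and

$$\psi(t)=\varphi\big(y+(1-y)t\big)-\varphi(y)-(1-y)\varphi'(y)\,t.$$

Lemma 4 applies for some $a$ and $R$, with

$$\tau=(1-y)^2\Big(\varphi''(y)-\frac{\varphi'(x)-\varphi'(y)}{x-y}\Big).$$

Let $\Lambda\to\infty$ with everything else fixed, and take the rates $r$ of Lemma 3(d). The affine terms of $\psi$ contribute equally to both walks, and the errors $\zeta_c$ contribute $O(e^{-\Lambda})$. Hence

$$s_\varphi(P_{r+q})-s_\varphi(P_r)=d\varepsilon^2\Lambda^{-5}\big(2\beta|\tau|+o(1)\big).$$

Rate-monotonicity forces $\tau=0$. ∎

We can now classify the scores. No convexity or smoothness is assumed.

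**Theorem 1.** *Let $\varphi:(0,\infty)\to\mathbb R$ be continuous. Then $s_\varphi$ is rate-monotone on every finite group if and only if $\varphi(x)=a_2x^2+a_1x+a_0$ with $a_2\ge0$. In that case $s_\varphi$ is constant or is order-isomorphic to the $L^2$ distance.*

*Proof.* Sufficiency is Lemma 1. For necessity, first let $\varphi$ be smooth. Using the groups $S_n$, identity (3) holds for all $n\ge4$ and all $y\in(0,1)$. Differentiating it in $y$ gives

$$\varphi''(x)=\varphi''(y)-\frac{n(1-y)}{n-1}\,\varphi'''(y).$$

Fix $x>1$, and let $n\to\infty$ with $y=1-(x-1)/(n-1)$. We obtain $\varphi''(x)=\varphi''(1)$.

Now fix $y\in(0,1)$ and subtract (3) for $n=4$ from (3) for $n=5$. Both values of $x$ exceed $1$, so the result is $(1-y)\varphi''(1)=(1-y)\varphi''(y)$. Thus $\varphi''$ is constant.

Next, let $\varphi$ be only continuous. For each $t\in(0,1)$ there is a walk on $\mathbb Z_2$ with density $(1+t,1-t)$. Run it independently of a walk on $G$. Rate-monotonicity on $G\times\mathbb Z_2$ shows that the function

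$$x\mapsto\tfrac12\varphi((1+t)x)+\tfrac12\varphi((1-t)x)$$

gives a rate-monotone score on $G$. So does the average $\int\varphi((1+t)x)\,\omega(t)\,dt$, for any smooth even probability density $\omega$ with compact support in $(-1,1)$. This average is smooth and $G$ was arbitrary, so it is a polynomial of degree at most $2$. Shrinking the support of $\omega$ shows that $\varphi$ is a pointwise limit of such polynomials, and hence is one.

Lastly, doubling the rate on $\mathbb Z_2$ strictly decreases $\mathbb Ef_r^2$, so $a_2\ge0$. ∎

### 2.5 The Case of a Fixed Group

Theorem 1 uses infinitely many groups. For the familiar scores, one is enough.

**Theorem 2.** *Let $G$ have a flag, for example $G=S_n$ with $n\ge4$. Then on $G$:*

1. *the $L^p$ distance, $1\le p\le\infty$, is rate-monotone if and only if $p\in\{2,\infty\}$;*
2. *negative Rényi entropy of order $\alpha\in(0,\infty)$, with $\alpha=1$ meaning Shannon entropy, is rate-monotone if and only if $\alpha=2$;*
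3. *the Jensen–Shannon distance is not rate-monotone.*

*Proof.* The positive statements are Lemma 1. In parts 2 and 3, $\varphi''(x)$ equals $\alpha x^{\alpha-2}$ and $1/(x(1+x))$ respectively. Apart from $\alpha=2$ these are strictly monotone, so (3) fails. For $p=1$, the two sides of (3) are $2$ and $0$.

Now let $1<p<\infty$, and suppose that the $L^p$ distance is rate-monotone. Identity (3) can hold by accident here, for instance when $n=3$ and $p=4$, so we use different frames.

Choose unit vectors $v\in V^H\cap(V^K)^\perp$, $w\in V^K$ and $z\in(V^H)^\perp$, and again take $\mathcal L_q=I-\Pi_H$. Put

$$v_\theta=v\cos\theta+w\sin\theta,\qquad w_\theta=w\cos\theta-v\sin\theta,\qquad M_\theta=\Pi_H-\Pi_K+\iota(v_\theta v_\theta^\top-vv^\top).$$

By Lemma 2, the basis $v_\theta,w_\theta,z$, together with $q$ and $M_\theta$, is a frame with $\delta=0$.

We first show that $F_p(M_\theta)$ is constant. Fix $\theta$. Let $J(u)$ be the derivative of $F_p$ at $M_\theta$ in the direction $\iota(v_\theta u^\top+uv_\theta^\top)$. It is linear in $u$, and $J(w_\theta)=\frac{d}{d\theta}F_p(M_\theta)$.

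The function $k[M_\theta]$ is invariant under $H$ on both sides, and hence so is the gradient $p|k[M_\theta]|^{p-1}\operatorname{sgn}k[M_\theta]$. Since $\Pi_H\iota(v_\theta z^\top+zv_\theta^\top)\Pi_H=0$, it follows that $J(z)=0$.

Apply Lemma 3 with $\beta=1$ and $\Lambda\to\infty$. The derivative of $|t|^p$ is locally Hölder with exponent $\min(1,p-1)$. So, with constants depending on $G$ and $p$,

$$F_p(T_c)=F_p(M_\theta)+J(u_c)+O\big(\Lambda\varepsilon^{\min(2,p)}\big).$$

By Lemma 3(b),

$$F_p(T_1)-F_p(T_0)=\varepsilon\Lambda^{-5}\big(\pm J(w_\theta)+o(1)\big).$$

Both signs are allowed, so Lemma 3(c) gives $J(w_\theta)=0$. Thus $F_p(M_\theta)$ is constant.

We now expand it at $\theta=0$. Let $m=[G:H]$ and $n=[G:K]$, so that $m>n$. Then

$$k[M_\theta]=k_0+k_1\sin\theta\cos\theta+k_2\sin^2\theta,$$

where

$$k_0=m\mathbf 1_H-n\mathbf 1_K,\qquad k_1=k[\iota(vw^\top+wv^\top)],\qquad k_2=k[\iota(ww^\top-vv^\top)].$$

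The function $k_0$ is nonzero exactly on $K$. The function $k_1$ vanishes on $K$, and $\mathbb Ek_1^2=2d>0$. We also have

$$|k_0|^{p-1}\operatorname{sgn}k_0=\big((m-n)^{p-1}+n^{p-1}\big)\mathbf 1_H-n^{p-1}\mathbf 1_K,$$

while taking traces gives $\mathbb E(\mathbf 1_Hk_2)=0$ and $\mathbb E(\mathbf 1_Kk_2)=d/n$. Summing separately off $K$ and on $K$, we get

$$F_p(M_\theta)-F_p(M_0)=|\theta|^p\big(\mathbb E|k_1|^p+o(1)\big)-\theta^2\big(p\,d\,n^{p-2}+o(1)\big).$$

Both leading coefficients are nonzero. So this can vanish for all small $\theta$ only if $p=2$. ∎

*Remark.* On $S_n$, these counterexamples raise the rate of a single transposition.

### 2.6 Exploring the Remaining Groups

For the rest of this section, fix $p\in[1,\infty)\setminus\{2\}$. Call a group *$p$-monotone* if the $L^p$ distance is rate-monotone on it. By Theorem 2, such a group has no flag. We need two more lemmas.

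**Lemma 6.** *Subgroups and quotients of a $p$-monotone group are $p$-monotone.*

*Proof.* Let $r,q$ be rates on a subgroup $G_0$, extended by zero to $G$. Apply (1) with $\mathcal L=\mathcal L_r+\Gamma(\Pi_{G_0}-\Pi_G)$, and let $\Gamma\to\infty$. This gives

$$F_p(e^{-\mathcal L_{r+q}}-\Pi_{G_0})\le F_p(e^{-\mathcal L_r}-\Pi_{G_0}).$$

The function $k[e^{-\mathcal L_r}-\Pi_{G_0}]$ vanishes off $G_0$. On $G_0$ it equals $[G:G_0](f-1)$, where $f$ is the density of the walk on $G_0$. The same holds for $r+q$, so $G_0$ is $p$-monotone.

For a quotient $G/N$, spread the rate of each nontrivial coset evenly over that coset, and give each element of $N$ rate $\Gamma$. As $\Gamma\to\infty$, the density on $G$ tends to the lift of the density on $G/N$. ∎

**Lemma 7.** *There is $\ell_0=\ell_0(p)\ge3$ with the following property. Let $\ell\ge\ell_0$ be prime. Suppose that $G$ has a complex irreducible representation of dimension $\ell$, in which some element $g$ of order $\ell$ has every $\ell$-th root of unity as an eigenvalue. Then $G$ is not $p$-monotone.*

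*Proof.* Let $V$ be a real irreducible constituent of this representation. It has dimension $d\le2\ell$, and $g$ still has all these eigenvalues. Let $K=\langle g\rangle$. Its index $n$ exceeds $\ell$, since $|G|>\ell^2$.

The operator $2I-\rho(g)-\rho(g)^{-1}$ has eigenvalues $4\sin^2(\pi j/\ell)$. Choose unit eigenvectors $v,w,z$ for $j=0,1,(\ell-1)/2$. Let $q$ be supported on $\{g,g^{-1}\}$, scaled so that $\rho(\mathcal L_q)z=z$. With $C=\mathcal L_q$ and $M=\Pi_K-\Pi_G$, we have a frame with $\delta=O(\ell^{-2})$.

Take $\psi(t)=|t-1|^p-1+pt$ and $a=1/2$ in Lemma 4. Then $\mathbb E\psi(1+k[T_c])=F_p(T_c)+p-1$, and

$$\tau=p(p-1)-p\,\frac{(n-1)^{p-1}+1}{n}.$$

For $p=1$, we may take $R=2/n=|\tau|$. For $p>1$, we may take $R=C_p\max(1,n^{p-2})$. As $n\to\infty$, we have $\tau\to p(p-1)$ if $1<p<2$, and $\tau\sim-pn^{p-2}$ if $p>2$. In every case $|\tau|\ge c_pR$ for large $n$, with $c_p>0$.

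Choose $\beta=1$ and $\Lambda=\ell^{1/5}$. As $\ell\to\infty$, the quantity $d\varepsilon$ and the three error terms in Lemma 4 tend to zero, uniformly in $G$. So $F_p(T_1)>F_p(T_0)$ for large $\ell$, and Lemma 3(c) completes the proof. ∎

Besides Clifford's theorem, we use four classical facts about finite groups. Write $\operatorname{Fit}(G)$ for the largest nilpotent normal subgroup of $G$.

- **(G1)** A group whose proper subgroups are all abelian is solvable (Miller and Moreno, 1903).
- **(G2)** If $G$ is solvable, its quotient by the Frattini subgroup has the form $W\rtimes B$. Here $W$ is a direct product of abelian minimal normal subgroups $W_i$, and $B\cong G/\operatorname{Fit}(G)$ acts faithfully on $W$ (Gaschütz; see Huppert, 1967, III.4).
- **(G3)** An $\ell$-group with no normal subgroup isomorphic to $\mathbb Z_\ell\times\mathbb Z_\ell$ has a cyclic subgroup of index at most $2$ (Huppert, 1967, III.7).
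- **(G4)** If all complex irreducible representations of $G$ have dimension at most $b$, then $G$ has an abelian subgroup of index at most $(b!)^2$ (Isaacs, 1976, Theorem 12.23).

**Theorem 3.** *For each $p\in[1,\infty)\setminus\{2\}$ there is a constant $C(p)$ such that every $p$-monotone group $G$:*

1. *is solvable;*
2. *has $[G:\operatorname{Fit}(G)]$ equal to $1$ or to a prime;*
3. *has an abelian subgroup of index at most $C(p)$.*

*Proof.* By Lemma 6, every section of $G$, meaning a quotient of a subgroup, is $p$-monotone. So no section has a flag, and none satisfies the hypothesis of Lemma 7.

**1.** Suppose that $G$ has a nonabelian simple section $X$. Let $1<K<X$. Let $\ell$ be the least prime dividing $|K|$, and let $H\le K$ have order $\ell$.

If $H$ has more orbits than $K$ on $X/K$, then some irreducible constituent $V$ of the permutation representation on $X/K$ has $V^K\subsetneq V^H$. Frobenius reciprocity gives $V^K\ne0$. Since $V$ is nontrivial it is faithful, so $V^H\ne V$. This would be a flag.

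Hence all orbits of $K$ on $X/K$ have size $1$ or $\ell$. By minimality of $\ell$, the point stabilizers in $K$ are normal in $K$, with abelian quotient. The action is faithful, so $K$ is abelian. As $K$ was arbitrary, this contradicts (G1).

**2.** Take $W\rtimes B$ as in (G2). For an orbit $O$ of $B$ on the characters of $W$, let $W$ act on $\mathbb C^O$ diagonally by these characters, and let $B$ permute the coordinates. This representation is irreducible, and the fixed space of $B$ is a line. There is no flag, so every subgroup of $B$ acts on $O$ either transitively or trivially. It follows that the stabilizer of every character is normal in $B$, of index $1$ or a prime.

Choose a nontrivial character $\chi_i$ of each $W_i$. Its stabilizer is normal, so the characters of $W_i$ fixed by that stabilizer form a nontrivial $B$-invariant group. By minimality of $W_i$, the stabilizer acts trivially on $W_i$. Since $B$ acts faithfully on $W$, the character $\prod_i\chi_i$ has trivial stabilizer. Thus $|B|$ is $1$ or a prime.

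If $|B|$ is prime, a generator of $B$ acts on the corresponding $\mathbb C^O$ as a cyclic shift. Lemma 7 then gives $|B|<\ell_0$.

**3.** Let $P$ be any $\ell$-group with a faithful complex irreducible representation $V$ of dimension greater than $2$. By (G3), $P$ has a normal subgroup $Y\cong\mathbb Z_\ell\times\mathbb Z_\ell$. The center of $P$ is cyclic, so it meets $Y$ in a subgroup $Y_0$ of order $\ell$.

The characters of $Y$ occurring in $V$ form one orbit under $P$, and they have the same nontrivial restriction to $Y_0$. Only $\ell$ characters have that restriction. The orbit is not a single character, since $Y$ is not cyclic, so all $\ell$ occur.

Let $H=\langle g\rangle$ be the kernel of one of them. Then $Y=Y_0\times H$, so $g$ has every $\ell$-th root of unity as an eigenvalue. The space $V^H$ is a single isotypic component for $Y$, of dimension $\dim V/\ell$. By Clifford's theorem it is irreducible under its stabilizer $P_1$.

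If $\dim V>2\ell$, repeat this argument for the image of $P_1$ acting on $V^H$. Pulling back gives a subgroup $K\supseteq H$ with $\dim V^K=\dim V/\ell^2$. This is a flag.

Apply this to the quotients of a Sylow $\ell$-subgroup of $G$. All irreducible representations of that subgroup must have dimension at most $2\ell$. If it is nonabelian and $\ell$ is odd, then one of them has dimension exactly $\ell$. The element $g$ above and Lemma 7 then show that $\ell<\ell_0$.

The group $\operatorname{Fit}(G)$ is the direct product of its Sylow subgroups, and it has index less than $\ell_0$. Hence every complex irreducible representation of $G$ has dimension at most $\ell_0\prod_{\ell<\ell_0}2\ell$, where the product is over primes. Now apply (G4). ∎

## 3 Discussion and Conclusion

We asked which scores always improve when a random walk on a finite group is given higher rates. Among $L^p$ distances and $f$-divergences, the only nontrivial ones, up to order-isomorphism, are the two found by Lyons and White. On $S_4$, and on every finite group that is not solvable, all other $L^p$ distances fail. The even exponents of Defant and Ono are therefore a feature of nearly abelian groups. Their theorem also shows that "abelian subgroup of bounded index" in Theorem 3 cannot be replaced by "abelian".

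The increases produced by the Rotation Lemma are very small, but for $1<p<\infty$ with $p\ne2$ they can be made arbitrarily large. Part 2 of Theorem 2 gives rates on $S_4$ with $\mathbb Ef_{r+q}^p>\mathbb Ef_r^p\ge1$. These moments multiply under independent products. So on $S_4^j$, the ratio of the two $L^p$ distances tends to infinity with $j$.

Theorem 3 gives necessary conditions only. We do not determine exactly which of the remaining groups are $p$-monotone for a given $p$, nor whether $C(p)$ can be chosen independently of $p$.
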